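# Hypergraph Min-cuts in $\mathcal{RNC}$ with Near-Linear Work, for Polynomial Weights or Small Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized parallel algorithm that finds an exact global min-cut of a weighted hypergraph. Let $p$ be the total size of the hyperedges. If the weights are polynomially bounded integers, the algorithm runs in polylogarithmic time on $\tilde O(p)$ processors, however large the hyperedges are. The same bounds hold for arbitrary weights if the hyperedges have polylogarithmic size. This extends Karger's theorem that weighted graph min-cut is in $\mathcal{RNC}$, with a processor bound that is optimal up to logarithmic factors. To our knowledge, such bounds were not previously known even for weighted hyperedges of size four. The main tool is a form of random contraction guided by a few disjoint paths.

## 1 Introduction

A hypergraph $H$ has a set $V$ of $n$ vertices and $m$ hyperedges. Each hyperedge is a set of at least two vertices and has a positive weight $w_e$. The *size* of $H$ is $p=\sum_e|e|$, and its *rank* is $r=\max_e|e|$. A set *straddles* $X\subseteq V$ if it has vertices both inside and outside $X$. Let $d(X)$ be the total weight of the hyperedges straddling $X$. The *min-cut* problem asks for a nonempty proper subset $X$ minimizing $d(X)$. Graphs are the case $r=2$. We assume that the input is connected, and $\tilde O$ hides polylogarithmic factors.

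**1.1 Previous Work.** Karger [Kar93] introduced random contraction and used it to find the min-cuts of a weighted graph in $O(\log^2 n)$ time on $mn^2\log n$ processors. The work (the total number of operations) was later reduced to $\tilde O(n^2)$ [KS96]. Tree packing [Kar00] then led to near-linear work in polylogarithmic time [GG18, LMN21]. In particular, Anderson and Blelloch [AB21] achieve $O(m\log^2 n)$ work and $O(\log^3 n)$ time. A recent preprint gives a sequential linear-time algorithm [GHM26].

These results cover rank three, since a hyperedge of size three has the cut function of a triangle. That reduction fails at rank four. Moreover, the number of nearly minimum cuts can be exponential in the rank [KK15].

For general hypergraphs, vertex orderings give $\tilde O(np)$ sequential time [KW96, Que98]. Random contraction was extended in [KK15, GKP17, CXY21, FPZ23], leading to $\tilde O(mn^2)$ operations, or $\tilde O(n^r)$ for constant rank. Chekuri and Quanrud [CQ21] used isolating cuts to reduce the problem to directed max-flows of total size $\tilde O(p)$. For polynomial weights this gives sequential time $p^{1+o(1)}$ with [CKL+22], and $\tilde O(p)$ with the preprint [MF26]. However, no exact max-flow algorithm with such work is known to run in polylogarithmic time. Max-flow by matching [KUW86] does run in polylogarithmic time for polynomial weights, but it needs a large polynomial number of processors.

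The closest parallel result is due to Jiang and Yun [JY25]. They find a vertex cut of size less than $c$ in an unweighted graph with $m\cdot\mathrm{poly}(c,\log n)$ work and $\mathrm{poly}(c,\log n)$ time. These bounds are near-optimal only for cuts of polylogarithmic value. Sampling can make the value small, but it does not preserve which cut is the minimum.

| input | work | parallel time | source |
|---|---|---|---|
| graphs, any weights | $\tilde O(mn^2)$ | $O(\log^2 n)$ | [Kar93] |
| graphs, any weights | $O(m\log^2 n)$ | $O(\log^3 n)$ | [AB21] |
| any rank | $\tilde O(mn^2)$ | stated sequentially | [FPZ23] |
| any rank, polynomial weights | large polynomial | polylogarithmic | via [KUW86] |
| any rank, polynomial weights | $\tilde O(p)$ | polynomial | [CQ21, MF26] |
| **any rank, polynomial weights** | $\tilde O(p)$ | **polylogarithmic** | Theorem 5.1 |
| **polylogarithmic rank, any weights** | $\tilde O(p)$ | **polylogarithmic** | Theorem 6.1 |

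Figure 1: Bounds for Exact Min-cuts

**1.2 New Results.** Let $L=\log(pW)$ if the weights are integers at most $W$, or let $L=r+\log p$ for arbitrary weights. We find an exact min-cut with high probability in $L^{O(1)}$ time on $pL^{O(1)}$ processors. When neither weights nor rank are restricted, we obtain a $(1+\epsilon)$-approximation within the same bounds for $L=\log(p/\epsilon)$. The exponents are large, so on ordinary graphs we do not improve on [AB21]. Unlike [Kar93], we return one min-cut and do not list them all.

Section 2 introduces guided contraction. It preserves a fixed min-cut with probability close to one, whereas a trial of unguided contraction guarantees only $\Omega(n^{-2})$. Section 3 uses it to produce regions of near-linear total size, one of which contains a side of the min-cut. Section 4 uses it again to order each region so that this side is a prefix. Section 5 gives the parallel implementation, and Section 6 treats arbitrary weights.

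Several ingredients are borrowed.

- Skeletons are from [Kar99], and extreme sets are from [WN87].
- The disconnection bound (1) is due to Cen, Li and Panigrahi [CLP24].
- Augmenting paths with random endpoints are from [FNY+20]. Running such local searches in parallel over a shared connectivity structure follows [JY25].
- Describing cuts by implications read from a flow goes back to [PQ80].
- Our pivot step is a relative of the monotone matrix search in [MN20].

## 2 Guided Contraction

**2.1 Conventions.** We use a CRCW PRAM with unit-cost arithmetic on weights. Until Section 6, the weights are integers at most $W$. Let $N=\lceil c_0L\rceil$ for a large constant $c_0$, and put
$$k=N^{32},\qquad \Delta=N^{17},\qquad \rho=N^{-20}.$$
A probability is *negligible* if it is $p^{O(1)}e^{-\Omega(N)}$. For large $c_0$ this is far below $N^{-2}$. Each random variable we use can be generated from fair bits in $N^{O(1)}$ steps with negligible error.

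The *degree* of a vertex is the number of input hyperedges containing it. The *volume* $\mathrm{vol}(X)$ is the sum of the degrees in $X$. Both always refer to the input, even after deletions. We often use submodularity: $d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y)$.

A nonempty set $A\ne V$ is *extreme* if $d(X)>d(A)$ for every nonempty proper subset $X$ of $A$. For the analysis, fix a min-cut side $A$ of least volume. It is extreme, and $\mathrm{vol}(A)\le p/2$. Deleting a hyperedge that straddles $A$ lowers $d(A)$ by at least as much as it lowers any other cut. This gives two rules.

- **(E1)** Deleting hyperedges not contained in $A$ keeps $A$ extreme.
- **(E2)** Deleting hyperedges that straddle $A$, or merging vertices on the same side of $A$, keeps $A$ both extreme and a min-cut side.

**2.2 Skeletons.** The *skeleton* $S$ at scale $\Lambda$ contains, independently for each $e$, a Poisson number of unweighted copies of $e$ with mean $k\min(w_e/\Lambda,2)$. Its cut function is $d_S$. The *thin skeleton* $T$ keeps each copy in $S$ independently with probability $N/k$.

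Let $C$ be the set of hyperedges straddling $A$, let $C_S$ be the set of their copies in $S$, and let $\kappa=k\,d(A)/\Lambda$. A *cell* is a connected component of $T-C_S$. No cell straddles $A$. Write $\mathrm{miss}(Y)$ for the weight of the members of $C$ that are disjoint from $Y$.

**LEMMA 2.1.** *Suppose $A$ is extreme and $d(A)\le\Lambda$. Except with negligible probability:*

*(a) no hyperedge has more than $4k$ copies, and $|d_S(A)-\kappa|\le\Delta$;*

*(b) $d_S(X)\ge\kappa-\Delta$ for every nonempty $X\subseteq A$;*

*(c) $\mathrm{miss}(Y)\le\Lambda/100$ for every cell $Y\subseteq A$;*

*(d) for every cell $Y$, the number of members of $C_S$ disjoint from $Y$ is within $\Delta$ of $k\,\mathrm{miss}(Y)/\Lambda$.*

*If $A$ is also a min-cut side, then (b) holds for all cuts and (c) holds for all cells.*

*Proof.* Parts (a) and (d) are Chernoff bounds. For (d), note that there are at most $n$ cells and that they are independent of $C_S$.

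We next recall the bound of [CLP24]. If every cut of a Poisson sample has mean at least $\mu$, then
$$\Pr[\text{the sample is disconnected}]\le n^2e^{-\mu}.\tag{1}$$
To prove it, let the copies arrive during one unit of time. Suppose there are currently $q\ge2$ components. A hyperedge meeting $h\ge2$ of them lowers $q(q-1)$ by $(h-1)(2q-h)\ge h(q-1)$. Each component is straddled at rate at least $\mu$. Hence the expectation of $q(q-1)$ decays at rate at least $\mu$, which gives (1).

Unless $A$ is a min-cut side, merge $V\setminus A$ into one vertex. Now every cut of $S$ has mean at least $\kappa$.

For (b), keep each copy with probability $\theta=\Delta/(2k)$. A cut with fewer than $\kappa-\Delta$ copies loses them all with probability at least $e^{-(\theta+\theta^2)(\kappa-\Delta)}$. By (1), such a cut exists with probability at most $n^2e^{\theta^2k-\theta\Delta}=n^2e^{-N^2/4}$.

For (c), expose $T-C_S$ and suppose a cell $Y$ violates the claim. With probability at least $e^{-N\kappa/k+N/100}$, no member of $T\cap C_S$ meets $Y$, and then $T$ is disconnected. By (1), a violating cell exists with probability at most $n^2e^{-N/100}$. ∎

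The algorithm does not know $C_S$, but a good approximation is enough to recover the cells.

**LEMMA 2.2.** *Suppose $F\subseteq S$ is chosen without looking at $T$, and $|F\triangle C_S|=O(k/N^3)$. With probability $1-O(N^{-2})$ we have $T-F=T-C_S$, so the components of $T-F$ are the cells.*

*Proof.* Each member of $F\triangle C_S$ lies in $T$ with probability $N/k$. ∎

**2.3 Contracting Along a Fan.** A *path* in $S$ is a sequence $v_0,e_1,v_1,\dots,e_h,v_h$ in which the copies $e_a$ are distinct and $v_{a-1},v_a\in e_a$. A *fan* is a collection of paths that start at a common vertex $s$ and share no copy.

We maintain a partition of the vertices into *classes*. A copy is *free* if it is on no path of the fan, or if some class meets both an earlier and a later copy of its path. Thus, among the copies of one path that meet a given class, at most two are not free.

```
start with singleton classes
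repeat N times
    mark each copy in S independently with probability ρ
    for all marked free copies at once, merge the classes they meet
```
Figure 2: Guided Contraction

Suppose the fan leads from $s\in Z$ to vertices outside $Z$. Call a path *clean* if exactly one of its copies straddles $Z$, and call that copy its *exit*. The copies before the exit lie inside $Z$, and those after it are disjoint from $Z$.

**LEMMA 2.3.** *Suppose such a fan has $j$ paths and $d_S(Z)\le j+2\Delta$.*

*(a) At most $2\Delta$ paths are unclean. With probability $1-O(N^{-2})$, no class ever straddles $Z$.*

*(b) Let $U\subseteq V$, and let "good" be a property of vertex sets that passes to supersets. Suppose that whenever no class straddles $Z$, every class that meets $U$ and is not good is joined to other classes meeting $U$ by at least $1/\rho$ free copies. Then with probability $1-O(N^{-2})$, every final class meeting $U$ is good.*

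*Proof.* Every path has a copy straddling $Z$, and an unclean path has at least two. So at most $2\Delta$ paths are unclean, and at most $4\Delta$ straddling copies are not exits. An exit cannot become free while no class straddles $Z$. The probability that one of the other straddling copies is ever marked is at most $4\Delta N\rho=4N^{-2}$. This proves (a).

For (b), count the classes that meet $U$ and are not good, and set the count to zero once a class straddles $Z$. In one iteration, each counted class merges with another class meeting $U$ with probability at least $1/2$. If a new class is counted, all its constituents that meet $U$ were counted. So the expected count falls to at most $3/4$ of its value. After $N$ iterations it is negligible. Combining this with (a) gives (b). ∎

## 3 Localizing the Min-cut

Suppose we have a bound $\nu\ge\mathrm{vol}(A)$ and $O(p)$ *seed* vertices, one of which lies in $A$. Each seed $s$ grows a region $R_s$, initially $\{s\}$, of volume $\nu N^{O(1)}$. The goal is that a seed in $A$ ends with $A\subseteq R_s$. Put $M=k^3\nu$.

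We work on a scratch copy of $H$ shared by all seeds. First delete every hyperedge with more than $N\nu$ vertices, as (E1) permits. Then run rounds at the scales $\Lambda=pW,\ pW/2,\dots$, as long as $\Lambda\ge1$. Each round draws fresh skeletons $S$ and $T$, and all seeds execute Figure 3 on them. Deletions take effect at the end of the round.

The first step uses the following lemma, which is proved in Section 5.3.

**LEMMA 3.1.** *Suppose every hyperedge has at most $N\nu$ vertices and at most $4k$ copies. After shared preprocessing with $pN^{O(1)}$ work and $N^{O(1)}$ time, a seed $s$ can compute a fan of at most $2k$ paths, or give up, with $\nu N^{O(1)}$ work and $N^{O(1)}$ time.*

*If $s\in A$ and $d_S(A)\le2k$, then with probability $1-O(1/k)$ it computes a fan for which there is a set $X\ni s$ with these properties: $\mathrm{vol}(X)<M$, the fan has exactly $d_S(X)$ paths, and they all end outside $A\cup X$.*

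```
1. Compute the fan of Lemma 3.1 and run Guided Contraction.
2. On each path, find the first copy at which the classes met so far
   have total volume above 2M. Let F be the set of these copies.
   Add to R_s the classes met by earlier copies of the path
   (by all its copies, if the path has no member of F).
   Also add the class of s if its volume is at most 2M.
3. Call a component of T − F a candidate if it has volume at most ν,
   meets a member of F, and avoids at most k/50 members of F.
4. If the candidates have total volume at most M, add them to R_s.
   Otherwise draw N candidates independently, in proportion to volume,
   and delete every hyperedge that meets at least N/3 of the draws.
```
Figure 3: A Localizing Round for Seed $s$

**LEMMA 3.2.** *Suppose that at the start of a round $A$ is extreme and $d(A)\le\Lambda$. Let $s\in A$ be a seed. With probability $1-O(N^{-2})$, $A$ is still extreme after the round, and either $A\subseteq R_s$ or $d(A)\le\Lambda/2$.*

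*Proof.* We use the conclusions of Lemma 2.1.

*Deletions are safe.* Consider any seed that performs deletions. Its candidates are disjoint and connected in $T$, so each one that straddles $A$ contains its own member of $C_S$. The candidates meeting $A$ therefore have total volume at most $(2k+1)\nu<M/6$. A hyperedge inside $A$ meets each draw with probability below $1/6$, so it is deleted with negligible probability. By (E1), $A$ stays extreme.

From now on assume $d(A)>\Lambda/2$.

*The fan nearly saturates a cut around $A$.* Let $X$ be as in Lemma 3.1, let $j=d_S(X)$, and let $Z=A\cup X$. Then $\mathrm{vol}(Z)\le2M$ and $j\le d_S(A)$. Also
$$d_S(Z)\le d_S(X)+d_S(A)-d_S(A\cap X)\le j+2\Delta .$$
We apply Lemma 2.3 with $U=A$. Call a set good if

(i) it contains $s$ or meets a copy that precedes the exit of a clean path, or

(ii) it meets at least $d_S(A)-3/\rho$ exits that belong to $C_S$.

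To check the hypothesis, let $Y\subseteq Z$ be a class that meets $A$ and is not good. Both $A\cap Y$ and $A\setminus Y$ are nonempty. Consider the copies meeting both sets. Count those inside $A$ twice and those in $C_S$ once. The total is
$$d_S(A\cap Y)+d_S(A\setminus Y)-d_S(A)\ \ge\ d_S(A)-4\Delta .$$
Non-free copies on unclean paths contribute at most $8\Delta$. On a clean path only the exit can meet $Y$, and an exit is not inside $A$. So clean paths contribute less than $d_S(A)-3/\rho$. Free copies therefore contribute at least $3/\rho-12\Delta\ge2/\rho$, and there are at least $1/\rho$ of them.

We may thus assume that all final classes meeting $A$ are good and that no class straddles $Z$.

*Either $A$ is covered or $F$ approximates $C_S$.* Suppose $A\not\subseteq R_s$ after the round. Then some class $Y$ meeting $A$ was not added in step 2.

Before its exit, a clean path meets only classes inside $Z$, and these have total volume at most $2M$. So its member of $F$ does not precede its exit, and every class of type (i) was added. Hence $Y$ has type (ii). Every exit meeting $Y$ is in $F$, since otherwise $Y$ would have been added. Since $|F|\le d_S(A)$, we get $|F\triangle C_S|\le6/\rho$. By Lemma 2.2, we may assume that the components in step 3 are the cells.

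*The value drops.* By Lemma 2.1(d), the number of members of $F$ that avoid a cell $Y$ is within $k/100$ of $k\,\mathrm{miss}(Y)/\Lambda$. Also $|F|>k/3$. By Lemma 2.1(c), every cell inside $A$ is a candidate. As $A\not\subseteq R_s$, step 4 must have performed deletions.

Every candidate has $\mathrm{miss}(Y)\le3\Lambda/100$. By averaging, the members of $C$ that avoid at least half of the candidates, measured by volume, weigh at most $6\Lambda/100$. All other members of $C$ are deleted, except with negligible probability. ∎

If $A$ is still uncovered after the last round, then $d(A)<1$, so $d(A)=0$. An extreme set of value zero is a connected component. We therefore finish by adding to $R_s$ the component of $s$ in the scratch copy, provided its volume is at most $\nu$. There are at most $N$ rounds, and each adds volume $O(kM)$ to a region.

**COROLLARY 3.1.** *Every region has volume $\nu N^{O(1)}$. For a fixed seed $s\in A$, we have $A\subseteq R_s$ with probability $1-O(1/N)$.*

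## 4 Ordering a Region

Now let $G$ be a hypergraph in which $A$ is an extreme min-cut side, and suppose we know vertices $s\in A$ and $t\notin A$. We will obtain $G$ from the *original* hypergraph by merging everything outside a region into $t$.

A *layout* is an ordered partition of the vertices into *blocks*, beginning with $\{s\}$ and ending with $\{t\}$. It is *consistent* if $A$ is the union of some initial blocks and a subset of the next block. A consistent layout has at most one block straddling $A$, which we call *critical*. We start with a single block between $\{s\}$ and $\{t\}$, and we only ever refine the layout. To *record* is to list the vertices block by block, evaluate the cut of every proper prefix, and remember the best cut seen so far.

For an inner block $B$, form $G_B$ by merging the earlier blocks into $s$ and the later blocks into $t$. Delete loops and all hyperedges containing both $s$ and $t$. Every remaining hyperedge meets $B$, so the total size of all the $G_B$ is linear in that of $G$. If $B$ is critical, (E2) shows that $A$ is an extreme min-cut side of $G_B$.

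We use the same scales as in Section 3. Each round applies Figure 4 to every inner block. Refining a noncritical block cannot destroy consistency. So in Sections 4.1–4.3 we analyze only the critical block $B$, we work in $G_B$, and we assume that $d(A)\le\Lambda$ there.

```
1. Draw S and T for G_B. Find a maximum fan from s to t, with j paths.
   Leave B unchanged if j < k/3 or j > 2k.
2. Run Guided Contraction. Leave B unchanged if s and t merge.
   Split off the vertices of B in the classes of s and t as a first
   and a last block. The other classes form one block, called a piece.
3. Sample paths from the fan and sort the classes.           (4.1)
4. Repeat N times: pivot every piece that has a heavy class. (4.2)
5. Sort each piece, record, and break the pieces.            (4.3)
6. Peel each resulting piece.                                (4.3)
```
Figure 4: An Ordering Round for Block $B$

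**4.1 Sorting the Classes.** By Menger's theorem and Lemma 2.1,
$$\kappa-\Delta\le j\le d_S(A)\le\kappa+\Delta .$$
So $j\le2k$. If $j<k/3$, then $d(A)<\Lambda/2$ already. Assume $j\ge k/3$.

A path gives a vertex set a *score* of 0, 1 or 2, according as no copy, one copy, or several copies of the path meet the set. Apply Lemma 2.3 with $Z=A$ and $U=V$, calling a set good if its total score is at least $j-2\Delta-1/\rho$. Every class other than $V$ is straddled by at least $j-2\Delta$ copies, and the number of these that are not free is at most its total score. So the hypothesis holds. We may assume that every class is good and that none straddles $A$.

Sample $\ell=N^{13}$ paths of the fan, uniformly and with replacement, and let $\eta=N^{-6}$. All of them are clean with probability at least $1-2\Delta\ell/j=1-O(N^{-2})$. A random path gives each class an expected score of at least $1-O(N^{-12})$. By Hoeffding's inequality, except with negligible probability,
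$$\text{every class has total score at least }(1-\eta)\ell\text{ on the sampled paths.}\tag{2}$$
Assume these events. Let $c_i$ be the position of the exit on sampled path $i$.

For classes $x$ and $y$, write $x\prec y$ if some sampled path has a copy meeting $x$ strictly before a copy meeting $y$. Call them *related* if $x\prec y$ or $y\prec x$. Since the paths are clean,
$$x\prec y\ \text{ and }\ y\subseteq A\quad\Longrightarrow\quad x\subseteq A.\tag{3}$$

Build a digraph with a node for each class and a node $(i,a)$ for each position $a$ on each sampled path $i$. Add the arcs $(i,a+1)\to(i,a)$. When class $x$ meets the copy at $(i,a)$, add $x\to(i,a)$, and add $(i,a+1)\to x$ if that position exists. The *height* of a class is the number of position nodes it reaches. Sort the classes by increasing height. Among classes of equal height, put those on directed cycles first.

**LEMMA 4.1.** *If $u\subseteq A$, $v\cap A=\emptyset$ and $u\prec v$, then $u$ comes before $v$.*

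*Proof.* Call a class true if it lies in $A$, and call $(i,a)$ true if $c_i\ge a$. Arcs preserve truth, so $u$ does not reach $v$.

On the other hand, $v$ reaches $u$ through a position node. So the height of $v$ is at least that of $u$. If the heights are equal, $u$ reaches every position node that $v$ reaches. Then $u$ is on a cycle. The class $v$ is not on a cycle, since otherwise $u$ would reach it. ∎

**4.2 Heavy Classes.** A class is *heavy* if more than $3\eta\ell$ sampled paths give it score 2. Otherwise it is *light*.

**LEMMA 4.2.** *Three pairwise unrelated classes are all light.*

*Proof.* A path that meets two of the three meets each of them only once. So every path gives the three a combined score of at most 3, and of at most 2 if it gives one of them score 2. By (2), the combined score over all sampled paths is at least $3\ell-3\eta\ell$. ∎

To *pivot* a piece, choose one of its heavy classes $x$ uniformly at random. Divide the classes of the piece into four groups.

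- $\mathit{Lo}$ holds the $y\neq x$ with $y\prec x$ but not $x\prec y$.
- $\mathit{Hi}$ holds the $y\neq x$ with $x\prec y$ but not $y\prec x$.
- $\mathit{Mid}$ holds $x$ and the classes related to it in both directions.
- $I$ holds the remaining classes, in sorted order.

Let $D$ be the union of all blocks before the piece. Consider the nested family of sets $D\cup\mathit{Lo}\cup I'$, where $I'$ is a prefix of $I$. Let $Z$ be the smallest member of the family that has minimum cut value within it. Replace the piece by three blocks in this order: $Z\setminus D$, then $\mathit{Mid}$, then the rest. The first and third are again pieces.

**LEMMA 4.3.** *Pivoting preserves consistency. After $N$ pivoting steps the critical piece, if there is one, has no heavy class, except with negligible probability.*

*Proof.* Consider the critical piece. By Lemma 4.2, any two classes of $I$ are related. By (3) and Lemma 4.1, those inside $A$ form a prefix of $I$.

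Suppose $x$ is outside $A$. Then so are $\mathit{Mid}$ and $\mathit{Hi}$, and $A\cup Z$ belongs to the family. Submodularity gives $d(A\cap Z)\le d(A)$. Since $A$ is extreme, $A\subseteq Z$.

Suppose $x$ is inside $A$. Then so are $\mathit{Lo}$ and $\mathit{Mid}$, and $A\cap Z$ belongs to the family. As $d(A\cup Z)\ge d(A)$, we get $d(A\cap Z)\le d(Z)$. The choice of $Z$ gives $Z\subseteq A$.

In both cases the new layout is consistent and $\mathit{Mid}$ is not critical.

Now let the piece have $q$ heavy classes. Let $Q$ consist of the heavy $x$ for which fewer than $q/20$ other heavy classes $y$ of the piece satisfy $x\prec y$. By Lemma 4.2 and Mantel's theorem, $Q$ contains at least $|Q|^2/4-|Q|/2$ related pairs. It contains at most $|Q|q/20$ of them, so $|Q|\le q/5+2$. The same holds with $\prec$ reversed.

If $q\ge40$, the pivot avoids both exceptional sets with probability at least $1/2$. In that event each new piece has at most $19q/20$ heavy classes. If $q<40$, at least the pivot is removed. Either way, the expected number of heavy classes in the critical piece falls to at most $39/40$ of its value. ∎

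**4.3 Light Classes.** Step 5 puts each piece in sorted order and records. It then chooses $N^4$ of the $\ell$ samples, uniformly and without replacement, as *test paths*.

Let $b_i(x)$ be the last position on path $i$ whose copy meets $x$, or 0 if there is none. Let $m_i(x)$ be the maximum of $b_i$ over the classes of the piece up to and including $x$. To *break* a piece, cut it between consecutive classes wherever $m_i$ increases for some test path $i$.

A class $x$ is a *representative* of its new piece if every test path $i$ meets $x$ exactly once, at position $m_i(x)$. A piece with no representative is left alone. To *peel* any other piece, proceed as follows.

1. Take a representative $x$. Let $F$ consist of each copy in the whole fan that is the only one on its path to meet $x$.
2. Take the copies of $T-F$ that meet the piece. Merge the earlier blocks into $s$ and the later blocks into $t$, and compute connected components.
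3. If $s$ and $t$ are in different components, split off the vertices of the piece in these two components as a first and a last block.

**LEMMA 4.4.** *Suppose the layout is consistent, $B$ is critical, and $d(A)\le\Lambda$ in $G_B$. With probability $1-O(N^{-2})$, either $A$ is recorded in the round, or the new layout is consistent and $d(A)\le\Lambda/2$ in the hypergraph of its critical block, if there is one.*

*Proof.* The case $j<k/3$ was handled above. Otherwise assume the events of Section 4.1 and Lemma 4.3, and suppose $A$ is not recorded. Then there is a critical piece, and its first class $v$ outside $A$ comes before its last class $u$ inside $A$.

Both classes are light. By (2), each is met exactly once by at least $(1-7\eta)\ell$ sampled paths. So with probability at least $1-14\eta N^4=1-O(N^{-2})$, every test path meets each of $u$ and $v$ exactly once.

For a test path $i$ we then have $b_i(u)\le c_i\le b_i(v)$. Any class $y$ with $b_i(y)>c_i$ is outside $A$ and satisfies $u\prec y$. By Lemma 4.1 it comes after $u$. Hence $b_i(v)=c_i$, and $m_i=c_i$ all the way from $v$ to $u$. That stretch is not broken, so the layout stays consistent. The new critical piece has $v$ as a representative.

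Let $x$ be whichever representative is used. Every test path is clean and meets $x$ precisely in its exit. Conditioned only on the skeleton, the fan and the classes, the test paths are independent uniform members of the fan. Call a class *misleading* if more than $j/N^3$ paths of the fan lack this property for it, while all test paths have it. A misleading class exists with probability at most $ne^{-N}$. Barring this, $|F\cap C_S|\ge j-j/N^3$.

Since $|F|\le j$ and $|C_S|\le j+2\Delta$, Lemma 2.2 applies, and we may assume $T-F=T-C_S$. No component computed in peeling straddles $A$, so peeling preserves consistency. Afterwards, the whole cell of $s$ lies before the critical block and the whole cell of $t$ lies after it. Every member of $C$ that meets both cells is therefore absent from that block's hypergraph. By Lemma 2.1(c), the other members weigh at most $\Lambda/50$. ∎

After the last round, a critical block $B$ has $d(A)=0$ in $G_B$, so $A$ is the component of $s$ there. We move the component of $s$ to the front of every block and record once more. If no block is critical, $A$ is already a prefix.

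**COROLLARY 4.1.** *With probability $1-O(1/N)$, the best recorded cut is a min-cut of $G$.*

## 5 Parallel Implementation

Sorting, prefix sums, list ranking, Euler tours, connected components and minimum spanning forests all take near-linear work and polylogarithmic time [JaJ92]. We need two further tools.

**5.1 Reachability Along Chains.** Our digraphs are organized around a few paths, which makes reachability easy. For earlier parallel algorithms that find a few disjoint paths, see [KS91].

**LEMMA 5.1.** *Suppose a digraph of size $z$ comes with $j\geq 1$ disjoint directed paths, called chains, and every arc has an end on a chain. With $z(j\log z)^{O(1)}$ work and $(\log z)^{O(1)}$ time we can find, for each node, the first node that it reaches on each chain. We can also find a tree of paths from a given root to all nodes it reaches.*

*Proof.* A *jump* goes from a chain node to a chain node, either by one arc or through one node off the chains. For a chain node $x$, let $f_h(x)$ list the first node of each chain that is reachable with at most $h$ jumps, where movement along chains is free.

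We get $f_1$ from minima over adjacency lists and suffix minima along the chains. The list $f_{h+h'}(x)$ is the coordinatewise minimum of $f_{h'}(y)$ over the nodes $y$ in $f_h(x)$. So $O(\log z)$ doublings suffice. A node off the chains then takes the minimum over its out-neighbors.

For the tree, make the root a one-node chain if it is on no chain. Compute $f_h(\text{root})$ for all $h\le z$ from the doubling tables. Binary search gives each reachable chain node its *level*, the least number of jumps that reaches it. Give any other reachable node the least level of its in-neighbors plus $1/2$. A node other than the root takes its chain predecessor as parent if that has the same level. Otherwise it takes an in-neighbor of least level, which is strictly lower. These choices create no cycle. ∎

This computes the heights of Section 4.1. It also decides whether a class is on a cycle, since that happens exactly when the class reaches one of its in-neighbors.

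**5.2 Components After Deletions.** The next lemma is the known sketching method for connectivity under failures [AGM12, KKM13, DP20]. We represent a hypergraph by its bipartite incidence graph.

**LEMMA 5.2.** *A set of copies of total size $pN^{O(1)}$ can be preprocessed with $pN^{O(1)}$ work and $N^{O(1)}$ time for the following query. Given copies of total size at most $z$ to delete, and at most $z$ named vertices, find the resulting components of the named vertices and their volumes. A query takes $zN^{O(1)}$ work and $N^{O(1)}$ time. Afterwards, $y$ steps of an Euler tour of a spanning tree of such a component, starting at a named vertex, can be listed with $yN^{O(1)}$ work and $N^{O(1)}$ time. A query independent of the preprocessing randomness fails with negligible probability.*

*Proof.* We use the following fact [AGM12, KKM13]. There is a random linear map over $GF(2)$ from edge sets to $N^{O(1)}$ bits, whose value reveals a member of a fixed edge set, or its emptiness, except with probability $e^{-N}$. Encoding one edge and decoding each take $N^{O(1)}$ steps.

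Store the Euler tours of a spanning forest. At the first occurrence of each node, store $N$ independent sketches of its incident edges, and its degree if it is a vertex. Take prefix sums.

A query deletes $O(z)$ edges. This cuts the affected trees into $O(z)$ fragments, made of $O(z)$ tour intervals in all. Prefix sums give the volume of each fragment. After cancelling the deleted edges, they also give sketches of the edges leaving it. Borůvka's algorithm, with a new sketch in each phase, finds $O(z)$ edges that reconnect the fragments.

Finally, cut the intervals at the ends of these edges and at the named vertices, splice them, and rank the resulting lists. Each new tour is now an indexed list of intervals of the stored tours. ∎

All seeds share these structures. A seed makes $N^{O(1)}$ successive queries, and we prepare an independent structure for each step. Adaptivity therefore causes no difficulty.

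**5.3 Computing Fans.** Represent a copy $e$ by an arc $e^-\to e^+$ of capacity one, with infinite arcs $v\to e^-$ and $e^+\to v$ for $v\in e$ [Law73]. A fan is then an integral flow out of $s$.

Let $P$ be the set of copies that the fan uses. Each component of $S-P$ is strongly connected in the residual network, so we shrink it to a node. Only the components that meet $P$ or contain $s$ matter. Each reversed path gives a chain
$$e_h^+\to e_h^-\to e_{h-1}^+\to\cdots\to e_1^-,$$
where $e_a^-\to e_{a-1}^+$ abbreviates the two residual arcs through $v_{a-1}$. Every arc now has an end on a chain, so Lemma 5.1 gives a reachability tree from $s$. (If the fan is empty, the tree is a single node.)

A tree path visits each component and each node $e^\pm$ at most once. Expanding it by simple paths inside the components gives a valid augmentation. To turn the new flow into a fan, pair incoming with outgoing units at each vertex, rank the resulting lists, and discard cycles.

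At most $2k+1$ such augmentations toward $t$ implement step 1 of Figure 4. For Section 3, the augmentations must also be local.

*Proof of Lemma 3.1.* Start with the empty fan. Build the shrunken residual network by Lemma 5.2, naming $s$ and the vertices of $P$. Let $X$ be the union of the reachable components. If $\mathrm{vol}(X)<M$, stop.

Otherwise, list the components in preorder of the reachability tree, each along its Euler tour from its entry vertex, until the listed vertices have volume at least $M$. A vertex lies in at most $4k$ times its degree many copies, so $O(kM)$ tour steps suffice. Choose a listed vertex in proportion to degree and augment to it. All ancestors of its component have been listed completely, so the augmenting path is explicit.

Next, trim each path whose copies cover vertices of total volume at least $M$. Take its shortest prefix that does so. Choose a vertex covered by that prefix in proportion to degree, and end the path at that vertex, through the first copy containing it. A prefix of total size $4kM$ already covers volume $M$, so nothing beyond it needs to be inspected. After trimming, the copies on any path have total size at most $4kM+N\nu$.

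Repeat, and give up if the fan reaches $2k+1$ paths. Every iteration handles objects of size $\nu N^{O(1)}$, which proves the resource bounds.

There are $O(k^2)$ random choices of endpoints. Each falls in $A$ with probability at most $\nu/M=k^{-3}$. If none does, the fan never has more than $d_S(A)\le2k$ paths, and the procedure stops with a set $X$.

If a copy $e$ straddles $X$, then $e^-$ is reachable and $e^+$ is not, so $e$ carries flow. No flow enters the set of reachable nodes, so a path leaves that set at most once. Thus exactly $d_S(X)$ paths end outside $X$. Return these paths. ∎

**5.4 The Complete Algorithm.** The rest of a localizing round is also local. All seeds use the same marks in Guided Contraction, drawn independently of the fans. After $i$ iterations, a seed's classes are the components formed by all copies marked so far, less the uncontracted copies of its own fan. One query of Lemma 5.2 finds the classes that meet the fan, and these determine which of its copies are free.

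Step 2 of Figure 3 lists classes of total volume $O(kM)$. Step 3 is one query on $T$. Step 4 either lists volume at most $M$, or scans the incidence lists of $N$ sets of volume at most $\nu$. So a seed spends $\nu N^{O(1)}$ work in all.

In an ordering round, each step works on disjoint blocks or pieces. A hyperedge is represented in a piece by its vertices there and two flags, for earlier and later vertices. The total size is therefore linear. The cuts of a nested family are evaluated together by prefix sums, because each hyperedge straddles an interval of the family. So ordering $G$ takes $N^{O(1)}$ time, and its work is $N^{O(1)}$ times the size of $G$.

```
for each power of two ν ≤ p, in parallel
    draw ⌈2p/ν⌉ seeds and a vertex t, independently,
        in proportion to degree
    compute the regions R_s
    for each seed s ≠ t, in parallel
        form G from the input by merging V − R_s into t
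        order G
return the best recorded cut
```
Figure 5: One Trial

**THEOREM 5.1.** *Let $H$ be a hypergraph of size $p$ and any rank, with positive integer weights at most $W$. With high probability, an exact min-cut of $H$ can be found in $\log^{O(1)}(pW)$ time using $p\log^{O(1)}(pW)$ CRCW processors.*

*Proof.* Consider the $\nu$ with $\nu/2<\mathrm{vol}(A)\le\nu$. Some seed lies in $A$ with probability at least $1-1/e$. Independently, $t\notin A$ with probability at least $1/2$. By Corollary 3.1, (E2) and Corollary 4.1, a trial then succeeds with probability $1-O(1/N)$. So a trial succeeds with probability at least $1/4$ overall. Every recorded value is the true value of a cut of $H$, so we may return the best of $O(\log p)$ parallel trials.

Each $G$ has size $O(\mathrm{vol}(R_s))$. It is built by sorting the incidence lists of $R_s$: a hyperedge has a vertex outside $R_s$ exactly when it occurs fewer than $|e|$ times in these lists. For each $\nu$, the $O(p/\nu)$ seeds spend $\nu N^{O(1)}$ work apiece, and shared preprocessing costs $pN^{O(1)}$. We abandon any computation that exceeds its bound, which happens with negligible probability. ∎

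## 6 Extensions to Arbitrary Weights

Let $\lambda$ be the min-cut value. As in [Kar93], let $w^*$ be the largest weight such that the hyperedges of at least that weight connect $V$. A maximum spanning tree of the incidence graph finds it, and $w^*\le\lambda\le pw^*$.

**6.1 Small Rank.** We needed many scales because a cut can have many cells. Small rank rules this out.

**THEOREM 6.1.** *Let $H$ have size $p$, rank $r$ and arbitrary positive weights. With high probability, an exact min-cut can be found in $(r+\log p)^{O(1)}$ time using $p(r+\log p)^{O(1)}$ CRCW processors.*

*Proof.* Take $L=r+\log p$, so that $N\ge r$. Try in parallel the $O(\log p)$ scales $\Lambda=2^iw^*$ between $w^*$ and $2pw^*$. One of them has $\Lambda/2<\lambda\le\Lambda$. For each scale, run Figure 5 with a single round of each kind. Lemmas 3.2 and 4.4 did not use integrality.

No hyperedge has more than $N\nu$ vertices. A seed has at most $|F|r\le2kN$ candidates, so their total volume is at most $M$. Hence nothing is deleted, and Lemma 3.2 gives $A\subseteq R_s$ at the correct scale.

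Run the ordering round on $G$ itself, keeping the hyperedges that contain both $s$ and $t$. The analysis of a round did not use their absence. At the correct scale, $j\ge k/2-\Delta>k/3$. By Lemma 2.1(c), every cell meets members of $C$ of total weight at least $\lambda/2$. A hyperedge meets at most $r$ cells, so there are at most $2r$ cells.

Suppose $A$ is not recorded. The proof of Lemma 4.4 then shows that peeling the critical piece computes at most $2r$ components, none of which straddles $A$. For every piece with at most $2r$ components, minimize the cut value over unions of components that include $s$ and exclude $t$. A submodular function on $2r$ elements can be minimized with $r^{O(1)}$ evaluations and arithmetic operations [Sch00]. Each evaluation is a parallel sum over the hyperedges of the piece. Move each minimizer to the front of its piece and record. The critical piece yields a cut of value at most $d(A)$. ∎

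For $r=2$ this recovers the result of [Kar93] that min-cut on arbitrarily weighted graphs is in $\mathcal{RNC}$.

**6.2 Approximation at Any Rank.** Since Theorem 5.1 depends only polylogarithmically on $W$, rounding the weights costs little.

**COROLLARY 6.1.** *For any rank, any positive weights and $0<\epsilon<1$, a cut of value at most $(1+\epsilon)\lambda$ can be found with high probability in $\log^{O(1)}(p/\epsilon)$ time using $p\log^{O(1)}(p/\epsilon)$ processors.*

*Proof.* Cap the weights at $2pw^*$ and round them up to multiples of $\epsilon w^*/p$. Apply Theorem 5.1 with $W=O(p^2/\epsilon)$. The cut found has rounded value at most $(1+\epsilon)\lambda<2pw^*$. It therefore contains no capped hyperedge, and its true value is at most its rounded value. ∎

## 7 Open Questions

Our exact algorithm is polylogarithmic only if $\log W$ or $r$ is. When both are large, it may pass through many scales and peel only a few vertices at each. Can these scales be handled simultaneously?

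We have not tried to optimize exponents. It would be interesting to reach the $O(\log^2 n)$ time of [Kar93] for hypergraphs while keeping the work near-linear.

Finally, can the same resources build a representation of all min-cuts of a hypergraph, or find one min-cut deterministically?
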